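\documentclass[a4paper,11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{A smoothed demand game nearly solves \\ King Solomon's dilemma in every equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sD}{\mathsf{D}}

\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\maketitle

\begin{abstract}
There are $k$ identical objects and $n>k$ risk-neutral agents with valuations in $[0,1]$.
The $k$ agents who value an object most should each get one for free.
The agents have a common prior, which the planner does not know.
They need not know their own valuations.
Each can guess whether she is entitled to an object, and the expected number of wrong guesses is at most~$\eta$.
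For any $\eps>0$ and any positive cap $B\le\min\{1,2k/n\}$ on fines, I construct a demand game,
with lotteries and without subsidies, in which \emph{every} Bayes--Nash equilibrium has an expected loss
(forgone value plus payments) of at most $4n\eta/B+3n\eps$.
For fixed $n\ge 2k$, no subsidy-free mechanism with the same cap improves on the worst-case order $\min\{1,\eta/B\}$,
even if the planner knows the prior and chooses the equilibrium.
A second mechanism, with larger fines, loses at most $36n^2(\eta+\eps)$ in any finite social choice problem,
where each agent now guesses the part of an efficient alternative that concerns her.

\emph{Journal of Economic Literature} Classifications: C72, D61, D71, D82.
\end{abstract}

\pagebreak

\section{Introduction}

In King Solomon's dilemma, a planner holds $k$ identical objects that $n>k$ agents want.
The $k$ agents with the highest valuations are entitled to the objects and should not have to pay for them.
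The standard solutions assume that every agent knows her valuation and knows for certain whether she is entitled.
I drop the first assumption and weaken the second.
Valuations lie in $[0,1]$, and the agents observe arbitrary signals drawn from a common prior.
From her signal, each agent can guess whether she is entitled, and the expected number of wrong guesses is at most~$\eta$.
The planner knows neither the prior nor the signals.
The question is how much the planner can guarantee without refining the set of equilibria.

I propose a variant of Nash's demand game.
Each agent claims a probability of getting an object.
If the claims add up to at most~$k$, they are granted for free.
Otherwise, the contested part of each claim is granted at a reduced rate and at a price that exceeds every valuation.
As it stands, this game is useless, since any division of the objects is an equilibrium outcome.
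I therefore let the rate and the price change gradually, over intervals of length~$\eps$.

Define the \emph{loss} as the value forgone through misallocation plus all the payments.
In the smoothed game with fines capped at $B\le\min\{1,2k/n\}$,
\emph{every} Bayes--Nash equilibrium has an expected loss of at most $4n\eta/B+3n\eps$ (Proposition~\ref{main}).
In particular, if the agents know their entitlements, then arbitrarily small fines bring all equilibria
arbitrarily close to the first best, uniformly over all priors.
For fixed $n\ge 2k$, the order $\min\{1,\eta/B\}$ is the best possible among subsidy-free mechanisms with the same cap.
This remains so for a planner who knows the prior and can choose the equilibrium (Proposition~\ref{lower}).
The term in~$\eps$ cannot be removed either (Remark~\ref{exact}).

A bound linear in $\eta$ is not peculiar to identical objects.
Take any finite set of alternatives, such as assignments of bundles, matchings, or public decisions.
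Let each agent guess only the part of an efficient alternative that concerns her.
A second subsidy-free mechanism, which uses larger fines, loses at most $36n^2(\eta+\eps)$ in every equilibrium,
however many alternatives there are (Proposition~\ref{general}).

The idea behind the demand game is that a price can sort the agents without raising revenue.
All agents face the same price for a marginal increase in their claims.
At a wrong division, either an entitled agent wants to claim more or an unentitled agent wants to claim less.
Yet when excess demand is small, the price applies only to a small part of each claim.
To turn this into a proof, let each agent move her claim slightly toward her guess, and add up the equilibrium conditions.
The sum controls the loss, whatever else the agents know.

\bigskip

Under complete information, \citet{glazer-m89} and \citet{moore92} solve the dilemma in subgame-perfect equilibrium.
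For agents who know only their own valuations and entitlements,
there are solutions in iteratively weakly undominated strategies
\citep{perry-r99,olszewski03,bag-s05,qin-y09}.
My starting point is \citet{mihara12}, who shows that a Vickrey auction with a small entry fee is such a solution
when a known gap separates the entitled agents' valuations from the others.
His auction needs no subsidies and resists bribes between pairs of agents.
He also points out that his argument depends on the order of elimination.

These solutions are exact, and they need a refinement because the desired choice function is not Maskin monotonic.
For undominated Nash equilibrium and for subgame-perfect equilibrium,
\citet{chung-e03} and \citet{aghion-etal12} show that implementation of non-monotonic functions
can fail once agents are slightly unsure of their own preferences.
\citet{chen-etal23} obtain robustness to perturbations of complete information that keep values private.
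\citet{pei-s21} allow general perturbations of small ex ante probability, in the spirit of \citet{kajii-m97}.
Their main results guarantee one good equilibrium.

Giving up exactness is the idea of virtual implementation \citep{matsushima88,abreu-s91,abreu-m92}.
Its robust versions limit the interdependence of preferences \citep{bergemann-m09}
or use known restrictions on first-order beliefs about payoff types \citep{artemov-ks13}.
The mechanisms below are defined without reference to payoff types or beliefs.
I know of no earlier solution of the dilemma whose guarantee covers all equilibria and
is uniform over all information structures with a given~$\eta$.

Several ingredients are borrowed.
Smoothing a demand game to select among its equilibria goes back to \citet{nash53}.
That equilibria maximize a smooth concave potential is known from \citet{radner62}, \citet{neyman97}, and \citet{ui09}.
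\citet{kelly-mt98} and \citet{sandholm02} use congestion prices to create such potentials.
Adding up first-order conditions to bound all equilibria is the method of \citet{roughgarden-s15},
and \citet{du18} uses local deviations to obtain revenue guarantees across information structures.
Checking one report against the others' earlier reports, some of which matter only with small probability,
follows \citet{abreu-m92}.

Section~\ref{discussion} compares the demand game with Mihara's auction.
In his two-agent setting, with valuations in $[0,1]$, iterated \emph{strict} dominance alone makes the loss small,
so that neither a prior nor a particular order of elimination is needed (Proposition~\ref{strict}).
For any $n$ and $k$, when the loss is small, no coalition gains much through bribes (Proposition~\ref{bribes}).

\section{Framework}\label{framework}

Let $N=\{1,\ldots,n\}$, where $n\ge 2$.
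A \emph{problem} is a nonempty finite set $A\subseteq A_1\times\cdots\times A_n$ of alternatives,
where every element of $A_i$ is the $i$th component of some alternative.
The component $a_i$ describes everything about $a$ that agent~$i$ cares about.
Her valuation is a function $v_i\colon A_i\to[0,1]$.
An alternative is \emph{efficient} at $v=(v_1,\ldots,v_n)$ if it attains
\[
W=W(v):=\max_{a\in A}\sum_{i\in N}v_i(a_i).
\]

In King Solomon's problem $\mathcal{P}_n^k$, where $0<k<n$, we have $A_i=\{0,1\}$ and $A=\{a:\sum_i a_i\le k\}$.
In this problem I set $v_i(0)=0$ and write $v_i$ for $v_i(1)$.
For heterogeneous objects, $a_i$ is the bundle that $i$ gets, and complementarities are unrestricted.
For a public decision, every $a_i$ is the decision itself.

An \emph{environment} is a probability space carrying a random valuation profile~$v$ and signals $\theta_1,\ldots,\theta_n$.
It is common knowledge among the agents.
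Agent~$i$ observes only $\theta_i$, which need not reveal~$v_i$.
The environment has \emph{error at most~$\eta$} if there are guesses $g_i=g_i(\theta_i)\in A_i$
and a random alternative~$a^*$, almost surely efficient at~$v$, such that
\begin{equation}\label{error}
\sum_{i\in N}\Pr(g_i\ne a_i^*)\le\eta .
\end{equation}
Ties are allowed, and mistakes may be correlated in any way with each other and with the valuations.
If each agent knows whether her valuation is among the top~$k$, as in \citet{mihara12}, the error is zero under every prior.

A \emph{mechanism} assigns to each profile of messages a lottery over alternatives and payments by the agents.
A multi-stage game is treated in its strategic form.
A mechanism is \emph{subsidy-free} if no payment is ever negative.
Agents are risk neutral: the payoff $u_i$ of agent~$i$ is the expectation, over that lottery, of $v_i(a_i)$ minus her payment.
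The \emph{loss} is
\[
\ell:=W-\sum_{i\in N}u_i .
\]
In a subsidy-free mechanism, $\ell$ is the sum of two nonnegative terms, the forgone value and the total payment.
It is zero exactly when the alternative is efficient and nobody pays.\footnote{%
In $\mathcal{P}_n^k$, if the $k$th valuation always exceeds the $(k+1)$st by at least $\delta>0$,
then the expected number of objects given to unentitled agents is at most $\E[\ell]/\delta$.}

A strategy of agent~$i$ selects a message as a measurable function of $\theta_i$ and of an independent private randomizing device.
An \emph{equilibrium} is a Bayes--Nash equilibrium: no agent can raise $\E[u_i]$ by changing her strategy.
In particular, she cannot gain by replacing her message with a function of that message and her signal.
Giving the agents further signals preserves~(\ref{error}), so the upper bounds below also cover correlated equilibria.\footnote{%
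Both mechanisms in this paper have compact message sets and continuous payoffs.
An equilibrium therefore exists whenever the joint distribution of the signals is absolutely continuous
with respect to the product of its marginals \citep{balder88}.
This includes every environment with countably many signals.
The bounds themselves do not use this condition.}

\section{The Solution}\label{solution}

This section deals with $\mathcal{P}_n^k$.
Fix $\eps\in(0,1]$ and a cap $B$ with $0<B\le\min\{1,2k/n\}$, and let $\alpha=B/2$.
Define a \emph{rate}~$r$ and a \emph{price}~$p$ by
\[
r(z)=\begin{cases}1&\text{if } z\le k-\eps,\\ \alpha&\text{if } z\ge k,\end{cases}
\qquad
p(z)=\begin{cases}0&\text{if } z\le k,\\ 2&\text{if } z\ge k+\eps,\end{cases}
\]
and by linear interpolation in between.

In the \emph{demand game} $\mathcal{D}_n^k$, the agents simultaneously announce claims $s_i\in[0,1]$.
Let $S=\sum_i s_i$.
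Agent~$i$ gets an object with probability $x_i$ and pays $t_i$, where
\[
x_i=\int_{S-s_i}^{S}r(z)\,dz,\qquad t_i=\int_{S-s_i}^{S}r(z)p(z)\,dz .
\]
Thus each claim is treated as if it came last.
We have $0\le x_i\le s_i$ and $0\le t_i\le 2\alpha=B$.
An agent who claims nothing gets nothing and pays nothing, so participation is voluntary.

The vectors in $[0,1]^n$ with sum at most $k$ are exactly the marginals of lotteries over~$A$.
So the game is well defined if $\sum_i x_i\le k$.
This is clear if $S\le k$.
If $S=k+e$ with $e>0$, then
\[
x_i\le s_i-(1-\alpha)\min\{s_i,e\}.
\]
If every claim is at most~$e$, this gives $\sum_i x_i\le\alpha S\le\alpha n\le k$.
Otherwise some claim exceeds~$e$, and the other claims add up to at least $S-1\ge e$.
Then $\sum_i\min\{s_i,e\}\ge 2e$, so $\sum_i x_i\le S-2(1-\alpha)e\le k$.

\begin{prop}\label{main}
Let $\eps\in(0,1]$ and $0<B\le\min\{1,2k/n\}$.
In every environment for $\mathcal{P}_n^k$ with error at most~$\eta$, every equilibrium of $\mathcal{D}_n^k$ satisfies
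\[
\E[\ell]\le\frac{4n\eta}{B}+3n\eps .
\]
\end{prop}

\begin{proof}
Write $v\cdot s=\sum_i v_is_i$, let $e=\max\{S-k,0\}$ be the excess demand, and put
\[
G:=W-v\cdot s+p(S)e .
\]

\emph{First, in equilibrium we have $\E[G]\le\eta/\alpha$.}
The payoff of agent~$i$ is
\[
u_i=\int_{S-s_i}^{S}r(z)\bigl(v_i-p(z)\bigr)\,dz .
\]
The lower limit does not depend on~$s_i$, so the derivative of $u_i$ with respect to $s_i$ is
\[
\varphi_i:=r(S)\bigl(v_i-p(S)\bigr).
\]
It is continuous in the claims.
It satisfies $|\varphi_i|\le 1$, since $p(S)=0$ if $S\le k$ and $|\varphi_i|\le 2\alpha$ if $S>k$.

For $\tau\in(0,1]$, agent~$i$ can claim $s_i+\tau(g_i-s_i)$ instead of~$s_i$, and she does not gain by doing so.
Dividing her gain by $\tau$ and letting $\tau\to0$, we get by bounded convergence
\begin{equation}\label{foc}
\E[\varphi_i(g_i-s_i)]\le 0 .
\end{equation}
Hence $\E[\varphi_i(a_i^*-s_i)]\le\Pr(g_i\ne a_i^*)$.
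Since $v\cdot a^*=W$ and $\sum_i a_i^*\le k$, we have
\[
\sum_i\varphi_i(a_i^*-s_i)=r(S)\Bigl[W-v\cdot s+p(S)\Bigl(S-\sum_i a_i^*\Bigr)\Bigr]\ge r(S)G\ge\alpha G .
\]
For the last inequality, note that $r(S)=\alpha$ if $S>k$, while $G=W-v\cdot s\ge0$ and $r(S)\ge\alpha$ if $S\le k$.
Taking expectations and using~(\ref{error}) gives $\alpha\E[G]\le\eta$.

\emph{Second, for all valuations and claims we have $e\le G+\eps/2$.}
Lowering the claims by a total of $e$ makes their sum at most~$k$ and lowers $v\cdot s$ by at most~$e$.
So $v\cdot s\le W+e$, which gives $G-e\ge(p(S)-2)e$.
The right-hand side is zero if $e\ge\eps$.
Otherwise it equals $-2e(1-e/\eps)\ge-\eps/2$.

\emph{Third, for all valuations and claims we have $\ell\le 2nG+3n\eps$.}
Observe that
\[
v_is_i-u_i=\int_{S-s_i}^{S}\bigl[v_i(1-r(z))+r(z)p(z)\bigr]\,dz .
\]
The integrand vanishes for $z\le k-\eps$ and never exceeds $(1-\alpha)+2\alpha\le 3/2$.
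So the integral is at most $\frac32(e+\eps)$.
We also have $W-v\cdot s\le G$ and, by the second step, $G+\eps/2\ge e\ge0$.
Therefore
\[
\ell\le G+\frac{3n}{2}(e+\eps)
\le\Bigl(1+\frac{3n}{2}\Bigr)\Bigl(G+\frac{\eps}{2}\Bigr)+\frac{3n\eps}{2}
\le 2n\Bigl(G+\frac{\eps}{2}\Bigr)+\frac{3n\eps}{2},
\]
which is at most $2nG+3n\eps$.
The proposition follows from the first and third steps, since $\alpha=B/2$.
\end{proof}

\begin{remark}\label{exact}
Even for $n=2$, $k=1$, and $\eta=0$, no subsidy-free mechanism solves the problem exactly in all equilibria.
Suppose there is an equilibrium with zero loss when it is common knowledge that $v=(1,w)$, where $0<w<1$.
The same strategies form an equilibrium when it is common knowledge that $v=(w',w)$, where $0\le w'<w$.
Indeed, agent~1 gets the object for free, which is her best outcome, and the payoffs of agent~2 have not changed.
The loss is now $w-w'$.
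So an exact solution in one state forces an equilibrium with a large loss in another.
\end{remark}

\bigskip

I next show that the dependence on $\eta$ and $B$ in Proposition~\ref{main} cannot be improved when objects are scarce.
In the following result the environment is chosen first, so the mechanism may be designed for it.
Part~(ii) shows that, for $\eta\le B^2$, the order $\eta/B$ is unavoidable even with private values and a gap.

\begin{prop}\label{lower}
Let $\eta>0$ and $0<B\le1$.

\textup{(i)} Suppose $n\ge2k$ and let $\rho=(n-2k+1)/(n-k+1)$.
There is a finite environment for $\mathcal{P}_n^k$ with error at most~$\eta$
in which every equilibrium of every mechanism with payments in $[0,B]$ satisfies
\[
\E[\ell]\ge\frac{k\rho^2}{8}\min\Bigl\{1,\frac{\eta}{B}\Bigr\}.
\]

\textup{(ii)} Suppose $\eta\le1/4$.
There is a finite environment for $\mathcal{P}_2^1$ with error at most~$\eta$,
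in which each agent knows her valuation and the two valuations differ by at least $1/3$,
such that every equilibrium of every mechanism with payments in $[0,B]$ satisfies
\[
\E[\ell]\ge\frac1{72}\min\Bigl\{\sqrt{\eta},\frac{\eta}{B}\Bigr\}.
\]
\end{prop}

\begin{proof}
(i) Let $\nu=\min\{\eta,B\}/2$ and $\mu=\rho\nu/(2B)$, so that $\mu+\nu\le1$.
With probability~$\mu$ the state is \emph{normal}:
a uniformly chosen set of $k$ agents have signal~$\sH$ and valuation~1, and the others have signal~$\sL$ and valuation~0.
With probability~$\nu$ the state is \emph{exceptional}:
a uniformly chosen set of $k-1$ agents have signal~$\sH$, the others have signal~$\sL$, and all valuations are~1.
Otherwise everyone has a third signal and all valuations are~0.
Let $g_i=1$ if and only if $\theta_i=\sH$.
For a suitable~$a^*$, one guess is wrong in an exceptional state and none is wrong elsewhere.
So the error is at most $\nu\le\eta$.

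Fix an equilibrium.
Let $U$ be the average payoff of the agents with signal~$\sH$, conditional on the state being normal.
The other agents' payoffs in a normal state are at most zero.
Since the loss is never negative,
\begin{equation}\label{normal}
\E[\ell]\ge\mu k(1-U).
\end{equation}

For each agent separately, consider the deviation of playing after $\sL$ as she does after~$\sH$.
We add up the gains from these $n$ deviations.
In a normal state, each of the $n-k$ agents with signal~$\sL$ loses at most~$B$.
In an exceptional state, the $n-k+1$ agents with signal~$\sL$ have equilibrium payoffs that add up to at most~$k$.
Let $K$ be the set of agents with signal~$\sH$ in such a state.
If $i\notin K$ deviates, the messages are distributed as in the normal state with the set $K\cup\{i\}$,
and her valuation is~1 in both states.
If $K$ and $i\notin K$ are uniform, then $K\cup\{i\}$ is a uniform set of $k$ agents and $i$ is a uniform member of it.
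So the deviators' payoffs add up to $(n-k+1)U$ on average.
As no deviation is profitable,
\[
\nu\bigl[(n-k+1)U-k\bigr]\le\mu(n-k)B .
\]
Hence $U\le k/(n-k+1)+\mu B/\nu=1-\rho/2$.
By~(\ref{normal}), $\E[\ell]\ge\mu k\rho/2$, which is the stated bound.

(ii) There are three signals, $\sH$, $\sL$, and $\sD$ (for ``doubtful'').
Agent~$j$ has valuation~1 after~$\sH$ and valuation $w_j$ otherwise, where $w_1=2/3$ and $w_2=1/3$.
Let
\[
\mu=\tfrac1{12}\min\{\sqrt\eta,\eta/B\},\qquad \lambda=(1-2\mu-\eta)/2\ge1/3 .
\]
The signal pairs $(\sH,\sL)$ and $(\sL,\sH)$ have probability~$\lambda$ each,
$(\sH,\sD)$ and $(\sD,\sH)$ have probability~$\mu$ each, and $(\sD,\sD)$ has probability~$\eta$.
With the same guesses as before, the only mistake is that of agent~1 at $(\sD,\sD)$.

Fix an equilibrium.
Let $\ell_j^{\sL}$ and $\ell_j^{\sD}$ be the expected losses given that agent~$j$ has the indicated signal
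and the other agent~$i$ has~$\sH$.
In either state, in terms of expected allocations and payments, the loss is
\begin{equation}\label{stateloss}
1-x_i-w_jx_j+t_i+t_j\ge\tfrac13(1-x_i)+t_i .
\end{equation}
Whenever agent~$j$ has valuation~$w_j$, divide her payoff by~$w_j$.
The result lies between $x_j-3t_j$ and~$x_j$.

After~$\sL$, agent~$j$ gets at most $x_j\le1-x_i\le3\ell_j^{\sL}$, by~(\ref{stateloss}).
She then knows that her opponent has~$\sH$, and she could play as she does after~$\sD$.
So her equilibrium payoff with $\sD$ against $\sH$ is also at most $3\ell_j^{\sL}$.

After~$\sD$, agent~$j$ could play as she does after~$\sH$.
Against~$\sH$ she would get at least $-3B$.
Against~$\sD$ she would get at least $1-3\ell_i^{\sD}$, by~(\ref{stateloss}) with the roles exchanged.
Therefore
\[
3\mu\ell_j^{\sL}+\eta\,x_j(\sD,\sD)\ge-3\mu B+\eta(1-3\ell_i^{\sD}).
\]
Add these inequalities for $j=1,2$, and use $x_1+x_2\le1$, $6\mu B\le\eta/2$, and $\mu^2\le\eta\lambda$.
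We obtain
\[
\frac\eta2\le3\mu(\ell_1^{\sL}+\ell_2^{\sL})+3\eta(\ell_1^{\sD}+\ell_2^{\sD})
\le\frac{3\eta}{\mu}\bigl[\lambda(\ell_1^{\sL}+\ell_2^{\sL})+\mu(\ell_1^{\sD}+\ell_2^{\sD})\bigr]
\le\frac{3\eta}{\mu}\E[\ell].
\]
Hence $\E[\ell]\ge\mu/6$.
\end{proof}

A mechanism without payments loses at most~$k$, and a planner whose cap exceeds $2k/n$ can use the cap $2k/n$.
So for fixed $n\ge2k$ and all $B\in(0,1]$, the two propositions determine the best guarantee up to constant factors:
it is of order $\min\{1,\eta/B\}$.
The fines must be large relative to the error, but they can be small relative to the value of an object.

\section{The General Solution}\label{generalsolution}

The proof of Proposition~\ref{main} uses the fact that every marginal claim is granted at the same rate $r(S)$.
In a general problem, incompatible claims must be corrected in several directions,
and the correction affects different agents differently.
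I therefore ask each agent for two claims.
A \emph{trial claim} is used rarely, and then for only one agent, so it never has to be corrected.
A \emph{final claim} is used the rest of the time.
The fines will carry the near efficiency of the trial claims over to the final claims
without disturbing the incentives for the former.

Fix a problem~$A$ and $\eps\in(0,1)$.
A claim of agent~$i$ is now a lottery $z_i$ over~$A_i$.
Write $v_i\cdot z_i$ for its expected value and $v\cdot z=\sum_i v_i\cdot z_i$.
Identify an element of $A_i$ with the lottery concentrated on it.
Let $\|\cdot\|$ be half the $L^1$ norm, so that $|v_i\cdot z_i-v_i\cdot z_i'|\le\|z_i-z_i'\|\le1$.
For a lottery $y$ over~$A$, let $y_i$ be its $i$th marginal.

We need a smooth measure of how far a profile of claims is from being feasible.
Let $\sigma=\eps/(1+\frac12\sum_i|A_i|)$ and
\[
\Phi(z):=\min_{y}\Bigl[\frac12\sum_{i\in N}\sum_{a_i\in A_i}\sqrt{(z_i(a_i)-y_i(a_i))^2+\sigma^2}
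+\sigma\sum_{a\in A}y(a)^2\Bigr],
\]
where $y$ ranges over the lotteries on~$A$.
The expression in brackets is smooth, jointly convex in $(z,y)$, and strictly convex in~$y$.
So the minimizer $y(z)$ is unique and continuous, $\Phi$ is convex,
and $\Phi$ is continuously differentiable by the envelope theorem.
The expression exceeds $\sum_i\|z_i-y_i\|$ by an amount between $0$ and~$\eps$.
It follows that, for all $v$, $z$, and $a\in A$,
\begin{equation}\label{phi}
\sum_i|v_i\cdot z_i-v_i\cdot y_i(z)|\le\Phi(z)\le\sum_i\|z_i-a_i\|+\eps .
\end{equation}
In particular,
\begin{equation}\label{value}
v\cdot z\le W+\Phi(z).
\end{equation}

In the mechanism $\mathcal{M}_A$, each agent~$i$ announces a trial claim $s_i$ and a final claim~$c_i$.
All announcements are simultaneous.
For $i,j\in\{0,1,\ldots,n\}$, let $z^{j,i}$ be the profile that uses the final claims of the agents in
$\{1,\ldots,j\}\setminus\{i\}$ and the trial claims of all the others.
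Thus $z^{0,i}=s$ and $z^{n,0}=c$.
The planner applies one of two rules.

\emph{The trial rule}, applied with probability~$\eps$:
Choose an agent~$i$ uniformly at random, draw $a_i$ from~$s_i$,
and select an alternative, fixed in advance, whose $i$th component is~$a_i$.
Every agent pays $2\Phi(s)/n$.

\emph{The final rule}, applied with probability $1-\eps$:
Draw the alternative from $y(c)$.
Agent~$j$ pays
\[
t_j=2\sum_{i\in\{0,\ldots,n\}\setminus\{j\}}\Phi(z^{j,i}).
\]

The mechanism is subsidy-free, and by~(\ref{phi}) no payment exceeds $2n(n+1)$.
Unlike the demand game, it has no option to stay out.
Every profile that appears in $t_j$ uses $c_j$ rather than~$s_j$.
So \emph{an agent's trial claim has no effect on her own payoff under the final rule}.

\begin{prop}\label{general}
Let $A$ be any problem and let $\eps\in(0,1)$.
In every environment with error at most~$\eta$, every equilibrium of $\mathcal{M}_A$ satisfies
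\[
\E[\ell]\le36n^2(\eta+\eps).
\]
\end{prop}

\begin{proof}
Fix an equilibrium and let $\kappa=3\eta+2\eps$.

\emph{First, the trial claims are nearly feasible and nearly efficient:}
\begin{equation}\label{trial}
\E[W-v\cdot s+2\Phi(s)]\le\kappa\quad\text{and}\quad\E[\Phi(s)]\le\kappa .
\end{equation}
Up to terms that do not depend on~$s_j$, the payoff of agent~$j$ is $(\eps/n)[v_j\cdot s_j-2\Phi(s)]$.
She can replace $s_j$ by $s_j+\tau(g_j-s_j)$ and keep~$c_j$.
Letting $\tau\to0$ as in the proof of Proposition~\ref{main}, we get
\[
\E\bigl[(v_j-2\nabla_j\Phi(s))\cdot(g_j-s_j)\bigr]\le0 .
\]
Add these inequalities over~$j$.
By convexity, $\nabla\Phi(s)\cdot(g-s)\le\Phi(g)-\Phi(s)$, so
\[
\E[W-v\cdot s+2\Phi(s)]\le\E[W-v\cdot g+2\Phi(g)].
\]
Now $W-v\cdot g$ is at most the number of wrong guesses.
By~(\ref{phi}) with $a=a^*$, so is $\Phi(g)-\eps$.
This proves the first inequality in~(\ref{trial}).
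The second follows from the first and~(\ref{value}).

For $j=0,\ldots,n$, put
\[
T_j:=\sum_{i=0}^n\Phi(z^{j,i}),\qquad\text{and let}\qquad Y:=\E[W-v\cdot s+2T_0].
\]
Since $T_0=(n+1)\Phi(s)$, (\ref{trial}) gives $Y\le(2n+1)\kappa$.

\emph{Second, for every $m\in N$,}
\begin{equation}\label{telescope}
2\E[T_m-T_0]\le\E\Bigl[\sum_{j\le m}\bigl(v_j\cdot y_j(c)-v_j\cdot s_j\bigr)+T_n-\Phi(c)\Bigr].
\end{equation}
Agent~$j$ can keep $s_j$ and replace $c_j$ by~$s_j$.
This has no effect under the trial rule.
Under the final rule, her payment is $t_j=2T_j-2\Phi(z^{j,j})$.
The deviation turns each $z^{j,i}$ into $z^{j-1,i}$ and leaves $z^{j,j}$ unchanged.
So it lowers her payment by exactly $2(T_j-T_{j-1})$.
It also turns the profile of final claims into~$z^{n,j}$.
By~(\ref{phi}), she then gets a value of at least $v_j\cdot s_j-\Phi(z^{n,j})$.
Since the deviation is not profitable,
\[
2\E[T_j-T_{j-1}]\le\E\bigl[v_j\cdot y_j(c)-v_j\cdot s_j+\Phi(z^{n,j})\bigr].
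\]
Adding over $j\le m$ gives~(\ref{telescope}), because $\sum_{j=1}^{m}\Phi(z^{n,j})\le T_n-\Phi(c)$.

\emph{Third, the final rule is nearly efficient.}
Take $m=n$ in~(\ref{telescope}) and drop the term $-\Phi(c)\le0$.
Rearranging,
\begin{equation}\label{final}
\E\Bigl[W-\sum_j v_j\cdot y_j(c)\Bigr]+\E[T_n]\le Y .
\end{equation}
Both terms on the left are nonnegative, so each is at most~$Y$.

\emph{Fourth, the payments under the final rule are small.}
By~(\ref{phi}) and~(\ref{value}), for every~$m\in N$,
\[
\sum_{j\le m}\bigl(v_j\cdot y_j(c)-v_j\cdot s_j\bigr)-\Phi(c)
\le v\cdot z^{m,0}-v\cdot s
\le W-v\cdot s+T_m .
\]
Substituting this into~(\ref{telescope}) gives $\E[T_m]\le Y+\E[T_n]\le2Y$.
Hence $\E[t_m]\le2\E[T_m]\le4Y$.

By the last two steps, the expected loss under the final rule is at most
\[
(4n+1)Y\le(4n+1)(2n+1)\kappa\le12n^2\kappa .
\]
Under the trial rule, the forgone value is at most~$n$ and the expected total payment is at most~$2\kappa$.
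Therefore
\[
\E[\ell]\le\eps(n+2\kappa)+(1-\eps)12n^2\kappa\le n\eps+12n^2\kappa\le36n^2(\eta+\eps).\qedhere
\]
\end{proof}

\begin{remark}
The proof uses the guesses only through the bound $\E[W-v\cdot g+2\Phi(g)]\le\kappa$.
Suppose the guesses always form an alternative, whose expected value falls short of $\E[W]$ by~$\beta$.
Then the expected loss is at most $n\eps+12n^2(\beta+2\eps)$, however often that alternative is inefficient.
\end{remark}

\section{Discussion}\label{discussion}

I now compare the demand game with the auction of \citet{mihara12}, beginning with the case $n=2$, $k=1$.
In his mechanism, each agent decides whether to enter.
A sole entrant gets the object for free.
If both enter, each pays a small fee and they bid in a second-price auction.
Table~\ref{comparison} lists what the two guarantees require.
Neither guarantee implies the other.

\begin{table}[ht]
\begin{center}
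\begin{tabular}{lll}
 & Auction with entry fee & Demand game \\ \hline
Solution concept & iterated weak dominance & every equilibrium \\
Own valuation & known & need not be known \\
Own entitlement & known & guessed, with error $\eta$ \\
Gap between valuations & needed & not needed \\
Common prior & not needed & needed \\
Bound on valuations & not needed & needed \\
Outcome & exact, no lotteries & approximate, lotteries
\end{tabular}
\end{center}
\caption{Mihara's result (left) and Proposition~\ref{main} (right).}
\label{comparison}
\end{table}

The auction can fail when an agent is slightly unsure of her valuation, even if the entitlements are commonly known.
Let $v=(1/2,1/4)$ with probability $1-\gamma$ and $v=(1,3/4)$ with probability $\gamma\in(0,1/2)$.
Only agent~1 observes the state, and the fee is less than $1/4$.
Suppose agent~2 enters and bids $3/4$, while agent~1 enters only in the rare state and bids her valuation.
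This is an equilibrium in which all entry decisions are strictly optimal.
The bid $3/4$ is undominated: it does strictly better than any other bid~$b$
if agent~1 enters only in the rare state and bids between $b$ and~$3/4$.
Yet the wrong agent gets the object with probability $1-\gamma$.
Since the error is zero, every equilibrium of the demand game has an expected loss of at most~$6\eps$ here.

Conversely, under Mihara's assumptions the two-agent demand game needs no prior.
Suppose that the two valuations always differ by more than $\delta>0$,
and that each agent's type consists of her valuation and of whether it is the higher one.
In each round, delete for each type every claim that is strictly dominated, by some claim in $[0,1]$,
against the remaining claims of the opponent's possible types.

\begin{prop}\label{strict}
In this setting, with valuations in $[0,1]$, every pair of claims in $\mathcal{D}_2^1$
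that survives $2\lceil2/(\eps\delta)\rceil+2$ rounds has a loss of at most $3\eps/2$.
Some pair survives all rounds.
\end{prop}

\begin{proof}
Let $i$ be the agent with the higher valuation and $j$ the other, and put $b_i=\eps v_i/2$ and $b_j=\eps v_j/2$.
Agent~$i$'s marginal payoff is positive when $S<1+b_i$, and agent~$j$'s is negative when $S>1+b_j$.

Let $P(q)$ be the statement that all remaining claims of each higher type are at least $\min\{1,q+b_i\}$.
Since the opponent claims at most~1, $P(0)$ holds after the first round.
Suppose $P(q)$ holds and let $q'=q+\eps\delta/2$.
A lower type knows that her opponent claims at least $\min\{1,q'+b_j\}$.
Her payoff is therefore strictly decreasing above $\max\{b_j,1-q'\}$, and the next round deletes her claims above this number.
A higher type then knows that her opponent claims at most $\max\{b_i,1-q'\}$.
Her payoff is therefore strictly increasing below $\min\{1,q'+b_i\}$, and $P(q')$ holds after one more round.

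So after $2\lceil2/(\eps\delta)\rceil+1$ rounds we have $s_i=1$, and one round later $s_j\le b_j$.
Then $p(S)\le v_j$, so $u_j\ge0$ and $u_i\ge v_i(1-\eps-s_j)$.
The loss is thus at most $3\eps/2$.
Finally, the claims $s_i=1$ and $s_j=b_j$ are best responses to each other in every state, so they are never deleted.
\end{proof}

The same induction applies to the sets left by any order of deletion that stops only when no remaining claim is strictly dominated.
The conclusion therefore does not depend on the order.
The cost is a number of rounds that grows as $\eps$ shrinks, whereas the auction needs three.

\bigskip

I return to general $n$ and $k$ and consider bribes.
As in \citet{mihara12}, the agents can transfer money to each other, but not objects.
A coalition can make all its members better off only by raising their total payoff.
The next result bounds that increase for coalitions of any size, even if they know all valuations and claims.

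\begin{prop}\label{bribes}
In $\mathcal{D}_n^k$, let $\ell$ be the loss at valuations~$v$ and claims~$s$.
No coalition can raise its total payoff by more than $\ell+n\eps$ by changing its claims.
Hence, in any equilibrium of an environment with error at most~$\eta$,
the expectation of the largest gain available to a coalition is at most $4n\eta/B+4n\eps$.
\end{prop}

\begin{proof}
Let the coalition $C$ switch to claims~$s_i'$, and let $e'$ be the resulting excess demand.
For $i\in C$, let $d_i=\max\{s_i'-e',0\}$ be the uncontested part of her new claim.
The integrand $r(z)(v_i-p(z))$ is at most $v_i$ for $z\le k$, at most~1 for $k\le z\le k+\eps$, and negative beyond.
So her new payoff is at most $v_id_i+\eps$.

Let $R=\sum_{j\notin C}s_j$.
Either every $d_i$ is zero, or $\sum_{i\in C}d_i\le\sum_{i\in C}s_i'-e'\le k-R$.
The outsiders' probabilities at the original claims satisfy $\sum_{j\notin C}x_j\le\min\{k,R\}$.
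So the numbers $d_i$ for $i\in C$ and $x_j$ for $j\notin C$ add up to at most~$k$.
Writing $u_i$ for the payoffs at~$s$, we get
\[
\sum_{i\in C}v_id_i\le W-\sum_{j\notin C}v_jx_j\le W-\sum_{j\notin C}u_j=\ell+\sum_{i\in C}u_i .
\]
This proves the first assertion.
The second follows from Proposition~\ref{main}.
\end{proof}

I have not determined the best dependence on~$n$ in Propositions~\ref{main} and~\ref{general},
or the best dependence on~$B$ when $n<2k$.
It also remains open which general problems can be solved with arbitrarily small fines.

\end{document}
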